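\documentclass[11pt]{amsart}
\usepackage[hmargin=1.0in,height=8.6in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newcommand{\hV}{\widehat V}
\newcommand{\tV}{\widetilde V}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Entry Thresholds under Habit Formation and Costly Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper revisits the two-stage problem of Yang and Yu. An investor pays to observe an Ornstein--Uhlenbeck drift, chooses an entry time, and then invests and consumes with habit formation while observing only the stock price. Under their hypotheses the value is identically zero. We allow every utility exponent $p<1$, $p\neq0$, and, under a mild regularity condition, information costs that exhaust the available wealth. In all finite and nontrivial cases we characterize the value and prove smooth fit. For $0<p<1$ we study the shape of the entry rule. Suppose that mean reversion is strong enough, the long-run drift is positive, correlation is imperfect, and the habit coefficients are constant with decay exceeding intensity. Then, outside a final period whose length depends on neither wealth nor horizon, the investor enters when the drift leaves an interval with locally Lipschitz endpoints. Under weak mean reversion and negative correlation, the waiting region can instead be unbounded and have disconnected sections, and we find its asymptotic shape.
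\end{abstract}

\maketitle

\section{Introduction}

We study when an investor should stop buying information and enter the market. The model is due to Yang and Yu \cite{YY}. During a first stage the investor observes the mean-reverting drift of a stock, pays for this at a constant rate, and neither trades nor consumes. At a stopping time the payments end and the second stage begins. From then on only the stock price is observed, and the investor maximizes the power utility of consumption in excess of a habit level. The main theorem of \cite{YY} assumes that the utility exponent $p$ is negative and that wealth suffices to buy information until the horizon. It identifies the value as the unique bounded continuous viscosity solution of a variational inequality, and shows that the first contact time with the obstacle is optimal. The case $0<p<1$, regularity across the free boundary, and the shape of the waiting region are not settled there.

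Under the hypotheses of that theorem, waiting yields utility zero while consumption yields negative utility. The value is therefore identically zero, and the investor waits until the horizon. This is implicit in the observation in \cite{YY} that the zero function is both a stochastic subsolution and a stochastic supersolution. A real entry decision arises only when $p>0$ or when the information budget runs out early. These are the cases treated here.

The second stage is well understood. Kim and Omberg \cite{KO} solved the terminal wealth problem with an observed drift and found that its value can explode at a finite horizon. Brendle \cite{Br} related the problems with full and partial information. Yu \cite{Yu} added habit formation, with parameter restrictions when $0<p<1$, and sufficient conditions for well-posedness in multi-asset markets are given in \cite{GKW}. Other models of costly information appear in \cite{KMZ,LWX}, and entry problems for mean-reverting prices in \cite{KL}. We know of no later result on the entry rule in the model of \cite{YY}.

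For general stopping problems, De Angelis and Stabile \cite{DS} prove Lipschitz continuity of one-sided boundaries, De Angelis and Lamberton \cite{DL} prove differentiability of a given continuous boundary, and Milazzo \cite{Mi} gives conditions for monotonicity in time. In our problem the number of boundaries is itself in question. The reward is a power of a time-dependent mixture of exponential-quadratic functions, and it is not monotone in the drift.

We prove three results, all under Assumption \ref{ass}, which is weaker than the wealth assumption of \cite{YY}. Theorem \ref{thm1} determines when the problem is trivial and when it is infinite. In every other case it characterizes the value and gives locally bounded derivatives and smooth fit. The other two results concern $0<p<1$. Theorem \ref{thm2} assumes strong mean reversion, a positive long-run drift, imperfect correlation, and constant habit coefficients with either a stable habit or no initial habit. It shows that the entry rule is exactly a two-threshold rule once the remaining horizon exceeds a constant that does not depend on wealth, and it identifies the limiting thresholds. Theorem \ref{thm3} shows that some such hypothesis is needed. Under weak mean reversion and negative correlation there can be a date at which the hedging demand cancels the myopic demand to leading order. If waiting has a positive net benefit at that date, the waiting region has two unbounded branches with explicit asymptotics, and its sections can be disconnected.

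The proofs start from an exact formula for the rate of gain from waiting. We divide the value by the reward and change the measure, in the spirit of \cite{BL}. To turn approximate monotonicity into exact monotonicity we use a device of Caffarelli from the theory of the obstacle problem, see \cite[Chapter 4]{PSU}.

Section \ref{s2} describes the model and states the results. Section \ref{s3} studies the second-stage value, and Section \ref{s4} solves the entry problem. Appendix \ref{appA} collects facts on the Riccati equations, and Appendix \ref{appB} verifies the formula for the second-stage value.

\section{Mathematical Model and Preliminaries}\label{s2}

\subsection{Market model}
Let $W$ and $B$ be Brownian motions with correlation $\rho\in[-1,1]$, and let $\mathbb F$ be their augmented filtration. The bond price equals one. The stock and its drift satisfy
\[
dS_t=\mu_tS_t\,dt+\sigma_SS_t\,dW_t,\qquad d\mu_t=-\lambda(\mu_t-\bar\mu)\,dt+\sigma\,dB_t,
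\]
where $\sigma_S,\sigma>0$ and $\lambda,\bar\mu\ge0$. After dividing $\mu,\bar\mu,\sigma$ by $\sigma_S$ and rescaling portfolios, we may take $\sigma_S=1$. The generator of $\mu$ is $\cL=-\lambda(\eta-\bar\mu)\partial_\eta+\frac12\sigma^2\partial_\eta^2$.

Observing $\mathbb F$ costs $\kappa>0$ per unit of time. An investor who enters at time $t$ knows $\mu_t=\eta$ and afterwards observes only $S$. Wealth and habit then follow
\begin{align*}
dX_s&=\pi_s\,dS_s/S_s-c_s\,ds, & X_t&=x_0-\kappa t,\\
dZ_s&=(\delta(s)c_s-\alpha(s)Z_s)\,ds, & Z_t&=z_0\ge0,
\end{align*}
where $\alpha,\delta\ge0$ are continuous. A pair $(\pi,c)$ is admissible, written $(\pi,c)\in\mathcal A_t$, if it is progressively measurable for the observations, $\int_t^T(\pi_s^2+c_s)\,ds<\infty$, $c\ge Z$ and $X\ge0$.

Let $\hat\mu$ be the conditional mean of the drift. By the Kalman--Bucy theorem, $d\hat W_s=dS_s/S_s-\hat\mu_s\,ds$ defines a Brownian motion, and
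\begin{align}
d\hat\mu_s&=-\lambda(\hat\mu_s-\bar\mu)\,ds+(\Sigma(s-t)+\rho\sigma)\,d\hat W_s, & \hat\mu_t&=\eta,\label{filter}\\
\Sigma'&=\sigma^2-2\lambda\Sigma-(\Sigma+\rho\sigma)^2, & \Sigma(0)&=0.\label{Sigma}
\end{align}
Here $\Sigma(s-t)\ge0$ is the conditional variance of $\mu_s$.

\subsection{Problem formulation}
Fix $p\in(-\infty,0)\cup(0,1)$ and put $\gamma=1-p$. The cost of sustaining one unit of habit and the wealth in excess of subsistence are
\[
m(t)=\int_t^Te^{\int_t^s(\delta(v)-\alpha(v))dv}\,ds,\qquad y(t)=x_0-\kappa t-z_0m(t).
\]
The investor may wait only as long as subsistence is affordable, that is, until
\[
T_0=T\wedge\inf\{t\ge0:y(t)\le0\}.
\]

\begin{Assumption}\label{ass}
We have $y(0)>0$. If $y(T_0)=0$, then $y'(T_0)<0$. If $p<0$ and $T_0<T$, then $\delta$ is continuously differentiable.
\end{Assumption}

This assumption is in force throughout. It holds, with $T_0=T$, under the condition $y>0$ on $[0,T]$ imposed in \cite{YY}. For $t\le T_0$ the interior and exterior values are
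\[
\hV(t,\eta)=\sup_{(\pi,c)\in\mathcal A_t}\E_{t,\eta}\int_t^T\frac{(c_s-Z_s)^p}{p}\,ds,\qquad
\tV(t,\eta)=\sup_{t\le\tau\le T_0}\E_{t,\eta}\hV(\tau,\mu_\tau).
\]
Here $\E_{t,\eta}$ refers to $\mu_t=\eta$, $\tau$ is an $\mathbb F$-stopping time, and $0^p/p=-\infty$ if $p<0$. The associated variational inequality is
\begin{equation}\label{VI}
\min\{v-\hV,\,-v_t-\cL v\}=0\quad\text{on }(0,T_0)\times\R.
\end{equation}
The waiting region, its sections and its exit time are
\[
\cC=\{\tV>\hV\},\qquad \cC_t=\{\eta:(t,\eta)\in\cC\},\qquad \tau^*=\inf\{s\ge t:\mu_s\notin\cC_s\}.
\]

To state the results, let $\phi(s,\eta)=a(s)\eta^2+b(s)\eta+l(s)$ solve the equation of \cite{KO},
\begin{equation}\label{phi}
\phi_s=\cL\phi+\frac{\sigma^2}2\phi_\eta^2+\frac p{2\gamma}(\eta+\rho\sigma\phi_\eta)^2,\qquad\phi(0,\cdot)=0,
\end{equation}
on its maximal interval $[0,T^*)$. Put
\[
\Delta=\lambda^2-\frac p\gamma\sigma(\sigma+2\lambda\rho),\qquad \chi(s)=1+2\rho\sigma a(s),\qquad \iota(s)=\tfrac12\Sigma(s)+(1-\rho^2)\sigma^2a(s).
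\]
By Appendix \ref{appA}, $T^*$ is finite exactly when $p>0$ and $\Delta<0$, and it is then given by \eqref{Tstar}. For $T<T^*$ define
\[
h=\frac{(\partial_t+\cL)\hV}{p\hV},\qquad t^*=\sup\{t\in[0,T_0):h(t,\eta)>0\text{ for some }\eta\},
\]
with $\sup\emptyset=0$. The denominator is positive, and Lemma \ref{lemh} gives $h$ explicitly.

Finally, let $\mathcal V$ be the class of continuous functions $v:[0,T_0]\times\R\to[-\infty,\infty)$ that are finite for $t<T_0$, equal $\hV$ at $t=T_0$, and satisfy
\begin{equation}\label{growth}
v(t,\eta)\le K\exp\big(a^+(T-t)\eta^2+K|\eta|\big)\quad\text{for some }K,
\end{equation}
where $a^+=\max(a,0)$.

\begin{theorem}\label{thm1}
\begin{itemize}
\item[(i)] If $p<0$ and $T_0=T$, then $\tV\equiv0$, and $T$ is the only optimal entry time.
\item[(ii)] If $0<p<1$ and $T\ge T^*$, then $\tV(0,\eta)=\infty$ for all $\eta$ with at most one exception.
\item[(iii)] In all other cases, $\tV$ is the unique viscosity solution of \eqref{VI} in $\mathcal V$. On $[0,T_0)\times\R$ the derivative $\tV_\eta$ is continuous, and the weak derivatives $\tV_t$ and $\tV_{\eta\eta}$ are locally bounded. We have $t^*<T_0$ and
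\[
\{h>0\}\subset\cC\subset[0,t^*)\times\R .
\]
The time $\tau^*$ is optimal, $\tV(s,\mu_s)$ is a martingale until $\tau^*$, and for $t<T_0$
\begin{equation}\label{premium}
\tV(t,\eta)=\hV(t,\eta)+\E_{t,\eta}\int_t^{t\vee t^*}(p\hV h\mathbf 1_{\cC})(s,\mu_s)\,ds.
\end{equation}
If $p>0$, then $\tV(t,\cdot)$ is log-convex for $t<T_0$.
\end{itemize}
\end{theorem}

The hypotheses of \cite[Theorem 2.1]{YY} fall under case (i).

If $p>0$, $\Delta>0$ and $|\rho|<1$, then $a,b,\iota$ have the limits $a_\infty,b_\infty,\iota_\infty$ given in Appendix \ref{appA}. In this case set
\[
\phi_\infty(\eta)=a_\infty\eta^2+b_\infty\eta,\qquad \varrho=\lim_{s\to\infty}l'(s)-p\iota_\infty .
\]

\begin{theorem}[Two thresholds]\label{thm2}
Let $0<p<1$, $\Delta>0$, $|\rho|<1$ and $\bar\mu>0$. Let $\alpha,\delta$ be constant, with $\alpha>\delta$ or $z_0=0$. There is $L<\infty$, independent of $x_0$ and $T$, such that
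\[
\cC_t=(\eta_-(t),\eta_+(t))\qquad\text{for }0\le t<t^*\wedge(T-L),
\]
where $\eta_-<\eta_+$ are finite and locally Lipschitz.

Moreover, $\varrho>0$, and the continuation set of the perpetual problem
\begin{equation}\label{perp}
\sup_{\tau<\infty}\E_{0,\eta}\,e^{-\varrho\tau+\phi_\infty(\mu_\tau)}
\end{equation}
is a nonempty bounded interval $(\eta_-^\infty,\eta_+^\infty)$. If $x_0$, $T$ and $t<T_0$ vary so that $T-t\to\infty$ and $y(t)\to\infty$, then eventually $t<t^*$, and $\eta_\pm(t)\to\eta_\pm^\infty$.
\end{theorem}

For $p>0$, the function $\chi$ has a zero $s_e$ exactly when $\rho<0$ and $\Delta<0$, and this zero is unique (Appendix \ref{appA}). If $t_e=T-s_e$ lies in $[0,T_0)$, we call it the \emph{neutral date} and put
\[
\Lambda=\frac{y'(t_e)}{y(t_e)}+\iota(s_e).
\]
We also write, with $\sgn0=1$,
\[
\zeta(t,\eta)=\chi(T-t)|\eta|+\rho\sigma b(T-t)\sgn\eta .
\]

\begin{theorem}[The neutral date]\label{thm3}
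Let $0<p<1$ and $T<T^*$.
\begin{itemize}
\item[(i)] If there is no neutral date, or if $\Lambda<0$, then $\cC$ is bounded.
\item[(ii)] If there is a neutral date and $\Lambda>0$, then $\cC$ is unbounded. More precisely, let $\zeta_*=\sqrt{2\gamma\Lambda}$. For every $\ep>0$ there is $R$ such that, within $[0,T_0)\times\{|\eta|\ge R\}$,
\[
\{-2\zeta_*+\ep\le\zeta\le\zeta_*-\ep\}\subset\cC\subset\{-2\zeta_*-\ep\le\zeta\le\zeta_*+\ep\}.
\]
\item[(iii)] Suppose in (ii) that $t_e>0$ and $\zeta_*<|\rho|\sigma b(s_e)<2\zeta_*$. Then $\cC_t$ is disconnected for all $t<t_e$ close to $t_e$. If $\lambda>0$, $-1<\rho<0$, $\Delta<0$, $s_e<T<T^*$ and $x_0$ is large, these conditions hold for $\bar\mu$ in a nonempty open interval.
\end{itemize}
\end{theorem}

\begin{remark}
Waiting does occur in Theorem \ref{thm1}(iii) when $p<0$. Take $z_0=\delta=0$ and $x_0=\kappa(T-\ep)$. By Theorem \ref{interior}, entry at $T-2\ep$ has value at least $\kappa^p2^\gamma\ep/p$. For fixed $\eta$ and small $\ep$ this exceeds $\hV(0,\eta)$. We do not determine the shape of $\cC$ for $p<0$. We also leave open the number of components of $\cC_t$ for $t\ge T-L$ in Theorem \ref{thm2}, and the case $\Lambda=0$ in Theorem \ref{thm3}.
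\end{remark}

\section{Interior Utility Maximization under Partial Observations}\label{s3}

\subsection{The value at entry}
Define
\begin{gather*}
\psi(s,\eta)=\frac1\gamma\Big(\phi(s,\eta)-p\int_0^s\iota(v)\,dv\Big),\qquad w=(1+\delta m)^{-p/\gamma},\\
N(t,\eta)=\int_t^Tw(s)e^{\psi(s-t,\eta)}\,ds .
\end{gather*}
The next formula is that of \cite{Br,Yu,YY}, specialized to zero initial variance. We need it without their parameter restrictions, so we prove it in Appendix \ref{appB}.

\begin{theorem}[Verification]\label{interior}
Let $t<T_0$. If $T-t<T^*$, then
\begin{equation}\label{hV}
\hV(t,\eta)=\frac{y(t)^p}{p}N(t,\eta)^\gamma .
\end{equation}
If $T-t\ge T^*$, then $\hV(t,\eta)=\infty$ for all $\eta$ with at most one exception. We have $\hV(T_0,\cdot)=-\infty$ if $p<0$ and $T_0<T$, and $\hV(T_0,\cdot)=0$ otherwise. The function $s\mapsto p\psi(s,\eta)$ is nondecreasing, and $\gamma\psi(s,\bar\mu)\ge p\bar\mu^2s/2$ if $p>0$.
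\end{theorem}

\subsection{The gain from waiting}
Let $T<T^*$. In the rest of this section and in Section \ref{s4}, $K$ and $c$ denote positive constants that may change from line to line. For a function $F(s,\eta)$ put
\[
\av F(t,\eta)=\frac1{N(t,\eta)}\int_0^{T-t}F(s,\eta)\,w(t+s)e^{\psi(s,\eta)}\,ds .
\]
This is an average over $s\in[0,T-t]$, and $\Var$ and $\Cov$ refer to it.

\begin{lemma}\label{lemh}
We have $h=y'/y+k$, where $k=(\partial_t+\cL)N^\gamma/(pN^\gamma)$ is given by
\begin{equation}\label{k}
k=-\frac{\gamma w}{pN}-\frac1{2\gamma}\big(\eta+\rho\sigma\av{\phi_\eta}\big)^2+\av\iota+\frac{(1-\rho^2)\sigma^2}{2\gamma}\Var(\phi_\eta).
\end{equation}
\end{lemma}

\begin{proof}
Differentiation gives
\begin{gather*}
\gamma N_t/N=-\gamma w/N-\av{\phi_s}+p\av\iota,\qquad \gamma N_\eta/N=\av{\phi_\eta},\\
\partial_\eta\av{\phi_\eta}=\av{\phi_{\eta\eta}}+\Var(\phi_\eta)/\gamma .
\end{gather*}
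Hence
\begin{equation}\label{pk}
pk=\gamma\frac{N_t}N+\av{\cL\phi}+\frac{\sigma^2}2\av{\phi_\eta}^2+\frac{\sigma^2}{2\gamma}\Var(\phi_\eta).
\end{equation}
Now insert \eqref{phi}, and use $1/\gamma-1=p/\gamma$ together with
\[
\av{(\eta+\rho\sigma\phi_\eta)^2}=(\eta+\rho\sigma\av{\phi_\eta})^2+\rho^2\sigma^2\Var(\phi_\eta).\qedhere
\]
\end{proof}

For $p>0$, the first two terms in \eqref{k} are the losses from not consuming and not investing. The last two are the gain from observing the drift.

\begin{lemma}\label{asym}
Let $p>0$. For each $T_1<T$ there is $K$ such that
\begin{equation}\label{kasym}
\Big|k(t,\eta)-\iota(T-t)+\frac{\zeta(t,\eta)^2}{2\gamma}\Big|\le K\,\frac{1+|\zeta(t,\eta)|}{1+|\eta|}\quad\text{on }[0,T_1]\times\R .
\end{equation}
Moreover, $k(t,\eta)+\eta^2/(4\gamma)\to-\infty$ as $t\uparrow T$, uniformly in $\eta$.
\end{lemma}

\begin{proof}
Put $u=T-t$. By continuity it suffices to prove \eqref{kasym} for large $|\eta|$. Since $a'>0$ on $[0,T]$, we then have $c\eta^2\le\psi_s\le K\eta^2$. It follows that
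\[
e^{\psi(s,\eta)}\le e^{\psi(u,\eta)-c\eta^2(u-s)},\qquad N\ge c\eta^{-2}e^{\psi(u,\eta)}.
\]
Thus $1/N$ is exponentially small in $\eta^2$, and $\av{(u-s)^j}\le K\eta^{-2j}$ for $j=1,2$. Consequently
\[
\av{\phi_\eta}=\phi_\eta(u,\eta)+O(|\eta|^{-1}),\qquad\Var(\phi_\eta)=O(\eta^{-2}),\qquad\av\iota=\iota(u)+O(\eta^{-2}).
\]
As $|\eta+\rho\sigma\phi_\eta(u,\eta)|=|\zeta|$, this proves \eqref{kasym}.

For $s\le u$ we have $|\phi_\eta|\le Ku(1+|\eta|)$. For small $u$, formula \eqref{k} therefore gives $k\le K-\eta^2/(3\gamma)-\gamma w/(pN)$. The second claim follows because $N\to0$ locally uniformly as $u\to0$.
\end{proof}

\begin{lemma}\label{last}
In case (iii) of Theorem \ref{thm1}, we have $t^*<T_0$, and $k$ is bounded above on $[0,T_0)\times\R$.
\end{lemma}

\begin{proof}
For $p>0$ the bound follows from Lemma \ref{asym}. Let $p<0$, so that $T_0<T$ and $w\in C^1$. Then
\[
N_t=-w(T)e^{\psi(T-t,\eta)}+\int_0^{T-t}w'(t+s)e^{\psi(s,\eta)}\,ds .
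\]
Since $\psi$ is nonincreasing in $s$, we have $N\ge c\,e^{\psi(T-t,\eta)}$ for $t\le T_0$. Hence $N_t\ge-KN$. Also $a\le0$ and $|b|\le K|a|$ by Appendix \ref{appA}, so
\[
\cL\phi\ge|a|\big(\lambda(2\eta^2-K|\eta|-K)-\sigma^2\big)\ge-K.
\]
By \eqref{pk}, $pk\ge-K$, which is the required bound.

If $y(T_0)=0$, then $y'/y\to-\infty$ as $t\uparrow T_0$. Otherwise $T_0=T$, $p>0$, $y'/y$ is bounded, and $\sup_\eta k\to-\infty$ by Lemma \ref{asym}. In both cases $h(t,\cdot)<0$ for all $t$ near $T_0$.
\end{proof}

\section{Exterior Optimal Stopping Problem}\label{s4}

We use the following standard facts.
\begin{itemize}
\item[(F1)] In a finite-horizon stopping problem for $\mu$, suppose that the reward and the value are continuous and that the running supremum of the absolute reward is integrable. Then the first contact time is optimal. The value process is a supermartingale, and a martingale until that time \cite[Section 2]{PS}.
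\item[(F2)] For continuous $v$ and $f$, each of the inequalities $v_t+\cL v\le f$ and $v_t+\cL v\ge f$ holds in the viscosity sense if and only if it holds in the sense of distributions \cite{Is}.
\item[(F3)] Let $v$ be continuous and solve $v_t+\beta v_\eta+\frac12\sigma^2v_{\eta\eta}=f$ in a rectangle, with $\beta,f$ bounded and $\beta$ smooth in $\eta$. Then $v\in W^{1,2}_4$ away from the lateral sides and the final time. There this norm, and H\"older norms of $v$ and $v_\eta$, are bounded in terms of the supremum norms of $v,\beta,f$ \cite[Chapter VII]{Li}. It\^o's formula holds for such functions \cite[Section 2.10]{Kr}.
\item[(F4)] A Brownian stochastic exponential is a martingale if its integrand grows at most linearly in a Gaussian process with bounded mean and variance. This is Novikov's criterion on short intervals \cite[Corollary 3.5.14]{KS}.
\end{itemize}
When $T<T^*$, the data extend slightly to negative times with all assumptions preserved. In statements about $\tV$ we may therefore treat $t=0$ as an interior date.

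\subsection{The variational inequality}

\begin{lemma}\label{ui}
Let $T<T^*$. For small $\ep_0>0$, the function $\Gamma(t,\eta)=\exp((a^+(T-t)+\ep_0)\eta^2)$ is such that $\E_{t,\eta}\sup_{t\le s\le T}\Gamma(s,\mu_s)$ is locally bounded in $(t,\eta)$.
\end{lemma}

\begin{proof}
For $p<0$ we have $a^+=0$, and the claim follows from
\[
|\mu_s|\le|\eta|+\bar\mu+2\sigma\sup_{t\le v\le T}|B_v-B_t|.
\]
For $p>0$ choose $T'\in(T,T^*)$ and put $\Psi(t,\eta)=e^{\phi(T'-t,\eta)}$. By \eqref{phi}, $(\partial_t+\cL)\Psi\le0$. So $\Psi(s,\mu_s)$ is a positive supermartingale, and its supremum exceeds $x$ with probability at most $\Psi(t,\eta)/x$. Since $a(T'-t)-a(T-t)\ge c$, we have $\Gamma^{1+\ep_0}\le K\Psi$ for small $\ep_0$. Integrating the tail bound proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
In case (i), $\hV<0$ before $T$ and $\hV(T,\cdot)=0$, which proves the claim. Case (ii) follows from $\tV\ge\hV$ and Theorem \ref{interior}. We turn to (iii).

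\smallskip
\emph{Step 1: it suffices to consider $\tau\le t\vee t^*$.} Since $h\le0$ on $[t^*,T_0)\times\R$, the process $\hV(s,\mu_s)$ is a local supermartingale on $[t^*,T_0)$. If $p>0$, it is nonnegative and vanishes at $T_0$, so it is a supermartingale on $[t^*,T_0]$.

If $p<0$, then $N$ is bounded, and by Lemma \ref{last} there is $K$ such that $e^{Ks}N^\gamma(s,\mu_s)$ is a bounded submartingale on $[0,T_0]$. The function $e^{-Ks}y(s)^p$ is increasing on some interval $[T_2,T_0]$ with $t^*<T_2<T_0$. Hence $\E[\hV(\tau,\mu_\tau)\mid\mathcal F_s]\le\hV(s,\mu_s)$ whenever $T_2\le s\le\tau\le T_0$. On $[t^*,T_2]$ the process $\hV(s,\mu_s)$ is bounded, and thus a supermartingale.

In both cases, replacing $\tau$ by $\tau\wedge(t\vee t^*)$ does not lower the expected reward. In particular $\cC\subset[0,t^*)\times\R$.

\smallskip
\emph{Step 2: $\tV$ is a locally Lipschitz viscosity solution in $\mathcal V$.} Fix $T_1<T_0$. By \eqref{hV}, the functions $|\hV|$, $|\hV_t|$, $|\hV_\eta|$ and $|\hV h|$ obey the bound \eqref{growth} on $[0,T_1]\times\R$. Let $\mu^\eta$ be the drift started from $\eta$ at time zero, so that $\mu_s^\eta=\mu_s^0+e^{-\lambda s}\eta$. Then
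\begin{equation}\label{shift}
\tV(t,\eta)=\sup_{\vartheta\le(t^*-t)^+}\E\,\hV(t+\vartheta,\mu^\eta_\vartheta).
\end{equation}
Each such stopping time $\vartheta$ remains admissible for nearby initial dates, because $t^*<T_0$. By Lemma \ref{ui}, the expectation in \eqref{shift} is locally Lipschitz in $(t,\eta)$, uniformly in $\vartheta$. So $\tV$ is locally Lipschitz on $[0,T_0)\times\R$.

Now (F1) gives the optimality of $\tau^*$ and the martingale properties. Applying It\^o's formula to test functions shows that $\tV$ is a viscosity solution of \eqref{VI}. Waiting until the exit from a small neighbourhood shows that $\{h>0\}\subset\cC$.

For $p<0$ we have $\tV\le0$. For $p>0$ we have $\hV\le Ke^{\phi(T-t,\eta)}$. The right side is a supermartingale along $\mu$, so it also bounds $\tV$. Since $\tV=\hV$ near $T_0$, we conclude that $\tV\in\mathcal V$. Log-convexity for $p>0$ follows from \eqref{hV} and \eqref{shift}. Indeed $a\ge0$, and log-convexity is preserved by integrals, positive powers, affine substitutions and suprema.

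\smallskip
\emph{Step 3: regularity.} Let $v\in\mathcal V$ be any viscosity solution. A test function that touches $v$ from above at a point where $v=\hV$ also touches $\hV$ from above. Therefore
\[
-(p\hV h)^-\le v_t+\cL v\le0
\]
in the viscosity sense. By (F2) and (F3), $v\in W^{1,2}_{4,\mathrm{loc}}$ and $v_\eta$ is continuous. On the open set $\{v>\hV\}$, the function $v$ solves $v_t+\cL v=0$ and is smooth. On the complement, the weak derivatives of $v-\hV$ vanish almost everywhere. Thus
\begin{equation}\label{ae}
v_t+\cL v=p\hV h\mathbf 1_{\{v=\hV\}}\le0\quad\text{a.e.}
\end{equation}
For $v=\tV$, the derivatives $\tV_t$ and $\tV_\eta$ are locally bounded by Step 2, and then so is $\tV_{\eta\eta}$ by \eqref{ae}. It\^o's formula for $\tV-\hV$ and Lemma \ref{ui} give \eqref{premium}.

\smallskip
\emph{Step 4: uniqueness.} Let $v$ be as in Step 3, and let $0<t<T_0$. On $[t,t\vee t^*]$ we have $|v|\le K\Gamma$. By \eqref{ae}, $v(s,\mu_s)$ is a supermartingale there, and Step 1 gives $v\ge\tV$.

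Conversely, let $\tau_v\le T_0$ be the first time at which $v(s,\mu_s)=\hV(s,\mu_s)$. By \eqref{ae}, $v(t,\eta)=\E_{t,\eta}v(\tau_n,\mu_{\tau_n})$ for a localizing sequence $\tau_n\uparrow\tau_v$. Since $v$ is continuous and $v\le K\Gamma$, Fatou's lemma gives
\[
v(t,\eta)\le\E_{t,\eta}\hV(\tau_v,\mu_{\tau_v})\le\tV(t,\eta).
\]
Equality at $t=0$ follows by continuity.
\end{proof}

\subsection{The relative value of waiting}
From now on $0<p<1$ and $T<T^*$. Put $U=\tV/\hV\ge1$ for $t<T_0$, and $U=1$ for $t\ge T_0$. Define
\[
\beta=-\lambda(\eta-\bar\mu)+\sigma^2\av{\phi_\eta},\qquad \cG=\partial_t+\beta\partial_\eta+\tfrac12\sigma^2\partial_\eta^2 .
\]
Then $|\beta|\le K(1+|\eta|)$ and $\cC=\{U>1\}$. By \eqref{ae},
\begin{equation}\label{Ueq}
\cG U=-phU\mathbf 1_\cC,\qquad(\cG+ph)U\le0\qquad\text{a.e. on }[0,T_0)\times\R.
\end{equation}
The process $\hV(s,\mu_s)\exp(-p\int_t^sh(v,\mu_v)dv)/\hV(t,\eta)$ is the stochastic exponential of $\int\sigma\av{\phi_\eta}\,dB$. By (F4) it defines an equivalent measure $\Q$, under which $\mu$ has drift $\beta$. For $t\vee t^*\le T_1<T_0$,
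\begin{equation}\label{Urep}
U(t,\eta)=\sup_{t\le\tau\le T_1}\E^\Q_{t,\eta}\exp\Big(p\int_t^\tau h(s,\mu_s)\,ds\Big).
\end{equation}
In particular $U$ is bounded, by Lemma \ref{last}.

In the rest of this subsection $\alpha$ and $\delta$ are constant. Then $h$ and $\beta$ are smooth, $U$ is smooth in $\cC$, and in $\cC$ we have
\begin{equation}\label{deriv}
(\cG+ph+\beta_\eta)U_\eta=-ph_\eta U,\qquad(\cG+ph)U_t=-ph_tU-\beta_tU_\eta .
\end{equation}
We set $U_t=0$ outside $\cC$. The next proof uses the representation of the time derivative found in \cite{DS}.

\begin{lemma}\label{fit}
If the process starts in $\cC$, then $U-1$, $U_\eta$ and $U_t$, evaluated at $(s,\mu_s)$, tend to zero almost surely as $s\uparrow\tau^*$.
\end{lemma}

\begin{proof}
The first two functions are continuous and vanish outside $\cC$. For $(t,\eta)\in\cC$ and small $|\ep|$, time homogeneity gives $\tV(t+\ep,\eta)\ge\E_{t,\eta}\hV(\tau^*+\ep,\mu_{\tau^*})$, with equality at $\ep=0$. We may differentiate under the expectation, because $|\hV_t(s+\ep,\cdot)|\le K\Gamma(s,\cdot)$ for $s\le t^*$. This yields $\tV_t(t,\eta)=\E_{t,\eta}\hV_t(\tau^*,\mu_{\tau^*})$. By the Markov property,
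\[
\tV_t(s,\mu_s)=\E[\hV_t(\tau^*,\mu_{\tau^*})\mid\mathcal F_s]\quad\text{on }\{s<\tau^*\}.
\]
Martingales of $\mathbb F$ are continuous, so $(\tV-\hV)_t(s,\mu_s)\to0$. The claim for $U_t$ follows.
\end{proof}

The following lemma is a probabilistic form of Caffarelli's argument.

\begin{lemma}\label{improve}
Let $F$ be a linear combination of $U-1$, $U_\eta$ and $U_t$. Let $0<\ep\le1$ and $Q=[t,t+\ep]\times[\eta-\ep,\eta+\ep]$. Suppose that, for a continuous function $r$ and constants $c_0,M>0$,
\[
(\cG+r)F\le-c_0,\qquad|\beta|+|r|\le M,\qquad F\ge-\frac{c_0\ep^2}{1+\sigma^2+2M}\qquad\text{on }Q\cap\cC .
\]
Then $F(t,\eta)\ge0$.
\end{lemma}

\begin{proof}
We may assume $(t,\eta)\in\cC$. Put
\[
F_1(s,x)=F(s,x)+c_0\,\frac{(s-t)+(x-\eta)^2}{1+\sigma^2+2M}.
\]
Then $(\cG+r)F_1\le0$ on $Q\cap\cC$. So $e^{\int_t^sr}F_1(s,\mu_s)$ is a bounded $\Q$-supermartingale before the exit from $Q\cap\cC$. Its limit at the exit time is nonnegative. This follows from Lemma \ref{fit} if the process leaves $\cC$, and from the lower bound on $F$ otherwise. Hence $F(t,\eta)=F_1(t,\eta)\ge0$.
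\end{proof}

\begin{lemma}\label{section}
Fix $t<T_0$ and $R>0$. Suppose that
\begin{itemize}
\item[(a)] $U(t,\eta)=1$ and $h(t,\eta)<0$ for $|\eta|\ge R$;
\item[(b)] $h_{\eta\eta}(t,\cdot)<0$ on $[-R,R]$, and $\max h(t,\cdot)>0$;
\item[(c)] $U_t(t,\cdot)\le0$ on $\cC_t$.
\end{itemize}
Write $[x_-,x_+]=\{h(t,\cdot)\ge0\}$. Then $[x_-,x_+]\subset\cC_t$, and $U(t,\cdot)$ is nondecreasing on $(-\infty,x_-]$ and nonincreasing on $[x_+,\infty)$.
\end{lemma}

\begin{proof}
We know that $(x_-,x_+)\subset\cC_t$. Since $h_\eta(t,x_+)<0$, the boundary of $\{h>0\}$ near $(t,x_+)$ is a smooth graph over the time axis. In $\{h>0\}$ we have $U>1$ and $\cG U<0$. If $U(t,x_+)=1$, the parabolic Hopf lemma would give $U_\eta(t,x_+)<0$. This is impossible at a minimum of the $C^1$ function $U(t,\cdot)$. So $x_+\in\cC_t$.

Let $\eta\ge x_+$ lie in $\cC_t$, and let $\eta'$ be the first point to its right outside $\cC_t$. On $(\eta,\eta')$,
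\[
\tfrac12\sigma^2U_{\eta\eta}+\beta U_\eta=-U_t-phU\ge0 .
\]
Thus $U_\eta\exp(\int2\beta/\sigma^2)$ is nondecreasing there. It vanishes at $\eta'$, so $U_\eta(t,\eta)\le0$. The left side is treated in the same way.
\end{proof}

\subsection{Long horizons}

\begin{proof}[Proof of Theorem \ref{thm2}]
Write $u=T-t$. The functions $w,N,k,\beta$ depend only on $(u,\eta)$. In Steps 1--4 all constants are independent of $x_0$, $T$ and $t$.

\smallskip
\emph{Step 1: limits of the coefficients.} Put
\[
k_\infty=\iota_\infty-\frac1{2\gamma}(\eta+\rho\sigma\phi_\infty')^2,\qquad\beta_\infty=-\lambda(\eta-\bar\mu)+\sigma^2\phi_\infty' .
\]
By Appendix \ref{appA}, $k_\infty$ is a strictly concave parabola with maximum $\iota_\infty>0$. The functions $a,b,l',\iota$ and their derivatives converge exponentially fast. In particular $\gamma\psi(s,\eta)-\varrho s$ is bounded in $s$, locally uniformly in $\eta$. Theorem \ref{interior} then gives $\varrho\ge p\bar\mu^2/2>0$. Letting $s\to\infty$ in \eqref{phi}, we find
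\begin{equation}\label{eigen}
(\cL-\varrho)e^{\phi_\infty}=pk_\infty e^{\phi_\infty}.
\end{equation}

Since $m$ decreases, the weight $w(t+s)e^{\psi(s,\eta)}$ is nondecreasing in $s$. Hence $w/N\le1/u$ and $\av{e^{-cs}}\le1/(cu)$. By \eqref{k},
\[
|k-k_\infty|\le K(1+\eta^2)/u .
\]
We use this for large $u$. For bounded $u$ we use Lemma \ref{asym} and the fact that $\inf\chi>0$. Together they give
\begin{equation}\label{kup}
k\le K-c\eta^2\qquad\text{for all }u>0 .
\end{equation}
Derivatives are controlled by the identities
\begin{gather*}
\partial_\eta\av F=\av{F_\eta}+\Cov(F,\psi_\eta),\qquad
\partial_t\av F=\frac wN\big(\av F-F(0,\eta)\big)-\av{F_s}-\Cov(F,\psi_s),\\
\partial_\eta\frac wN=-\frac wN\av{\psi_\eta},\qquad\partial_t\frac wN=\frac wN\Big(\frac{w'}w+\frac wN+\av{\psi_s}\Big).
\end{gather*}
Here $w'/w$ is bounded, because $m'=-1-(\delta-\alpha)m$. As $u\to\infty$, the average of any polynomial in $a,b,l',\iota$ and their derivatives tends to the limit of that polynomial. So the covariances tend to zero, and
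\begin{equation}\label{conv}
(k,k_\eta,k_{\eta\eta},k_t,\beta,\beta_\eta,\beta_t)\to(k_\infty,k_\infty',k_\infty'',0,\beta_\infty,\beta_\infty',0)
\end{equation}
locally uniformly in $\eta$.

\smallskip
\emph{Step 2: uniform bounds.} We have $y'(t)=-\kappa+z_0e^{-(\alpha-\delta)u}$. Thus $y$ is convex and $|y'|\le\kappa+z_0$. Also $y'\to-\kappa$ and $y''\to0$ as $u\to\infty$. For large $u$ it follows that $y'(t)\le-\kappa/2$ and $y(T)\le y(t)$. By convexity, $y(s)\le y(t)$ for all $s\in[t,T]$. It\^o's formula for $N^\gamma$ and Fatou's lemma now give, for $t<T_0$,
\[
\frac{p\tV(t,\eta)}{y(t)^p}\le N^\gamma(t,\eta)+\int_t^T\sup_x\,(pN^\gamma k)^+(s,x)\,ds .
\]
By \eqref{kup}, only $x$ in a fixed compact set contribute to the supremum. For such $x$, the boundedness of $\gamma\psi-\varrho s$ gives $N^\gamma(s,x)\le Ke^{-\varrho(s-t)}N^\gamma(t,0)$. Moreover, $N(t,\eta)\ge cN(t,0)$ for all $\eta$, because $a\eta^2+b\eta\ge-b^2/(4a)\ge-K$. Therefore $U(t,\cdot)\le K$ for large $u$.

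Apply Lemma \ref{improve} with $F=1-U$, $r=0$ and $\ep=1$, at a point where $u$ and $|\eta|$ are large. On $Q\cap\cC$ we have $\cG F=phU\le-c\eta^2$ and $|\beta|\le K|\eta|$. The lower bound on $F$ required by the lemma is then of order $-|\eta|$, so it holds. Hence there are $L_0$ and $R$ such that, for $t<T_0$ and $u\ge L_0$,
\begin{equation}\label{apriori}
1\le U(t,\cdot)\le K,\qquad\cC_t\subset(-R,R),\qquad h(t,\eta)\le k(t,\eta)\le-1\ \text{ for }|\eta|\ge R .
\end{equation}

For $d_-<d_+$, consider the property
\begin{equation}\tag{$\mathrm P_t$}
\begin{gathered}
[d_-,d_+]\subset\cC_t,\\
U_\eta(t,\cdot)\le0,\ h_\eta(t,\cdot)<0\ \text{ on }[d_+,R+1],\\
U_\eta(t,\cdot)\ge0,\ h_\eta(t,\cdot)>0\ \text{ on }[-R-1,d_-].
\end{gathered}
\end{equation}
Together with \eqref{apriori}, it implies that $\cC_t$ is a nonempty bounded open interval. Steps 3 and 4 produce $L$ with the following property: for every $t<t^*\wedge(T-L)$ there are $d_\pm$ such that $(\mathrm P_s)$ holds for all $s$ near $t$.

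\smallskip
\emph{Step 3: large wealth.} Take a sequence of problems and dates $t_n<T_0$ along which $u\to\infty$ and $y(t_n)\to\infty$. Shift time so that $t_n$ becomes zero, and write $U_n,h_n$ for the shifted functions. Since $y'$ is bounded, $T_0-t_n\to\infty$, and $h_n\to k_\infty$ locally uniformly on $[0,\infty)\times\R$.

By \eqref{Ueq}, \eqref{apriori} and (F3), a subsequence of $U_n$ converges to some $\bar U$. The convergence is weak in $W^{1,2}_{4,\mathrm{loc}}$, and locally uniform for $U_n$ and $\partial_\eta U_n$. The limit is bounded, satisfies $\bar U\ge1$, and equals one for $|\eta|\ge R$. By \eqref{Ueq} and \eqref{eigen},
\[
(\partial_t+\cL-\varrho)(e^{\phi_\infty}\bar U)\le0,\quad\text{with equality on }\{\bar U>1\}.
\]
So $e^{-\varrho s+\phi_\infty(\mu_s)}\bar U(t+s,\mu_s)$ is a positive supermartingale. It is a bounded martingale until $\bar U$ first equals one, which happens no later than the finite exit time of $\mu$ from $(-R,R)$. Hence $e^{\phi_\infty}\bar U(t,\cdot)$ is the value of \eqref{perp}. In particular, $\bar U$ depends neither on time nor on the subsequence.

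By \eqref{eigen}, $\{k_\infty>0\}\subset\{\bar U>1\}$. The proof of Lemma \ref{section} therefore applies to $(\bar U,k_\infty,\beta_\infty)$. It shows that
\[
\{\bar U>1\}=(\eta_-^\infty,\eta_+^\infty)\supset[x_-,x_+]:=\{k_\infty\ge0\},
\]
with $\bar U'\ge0$ to the left of $x_-$ and $\bar U'\le0$ to the right of $x_+$.

Fix $\ep\in(0,1)$ such that $d_\pm=x_\pm\pm\ep$ lie in $(\eta_-^\infty,\eta_+^\infty)$. For large $n$ we have $U_n(0,\cdot)>1$ on $[d_-,d_+]$. On $[0,1]\times[x_+,R+1]$, the function $F=-\partial_\eta U_n$ satisfies $F\ge-o(1)$. By \eqref{deriv} and \eqref{conv}, it also satisfies $(\cG+ph_n+\beta_\eta)F\le-c$ in the waiting region. Lemma \ref{improve} gives $\partial_\eta U_n(0,\cdot)\le0$ on $[d_+,R]$ for large $n$. The left side is symmetric, so $(\mathrm P_{t_n})$ holds.

Similarly, on $[0,1]\times[\eta_+^\infty,R+1]$ we have $1-U_n\ge-o(1)$, and $\cG(1-U_n)\le-c$ in the waiting region. Lemma \ref{improve}, with arbitrarily small $\ep$, gives $\limsup\eta_+(t_n)\le\eta_+^\infty$. The inequality $\liminf\eta_+(t_n)\ge\eta_+^\infty$ follows from $U_n\to\bar U$. The same argument applies to $\eta_-$.

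The sequence was arbitrary, so the convergence statement is proved. It also follows that there are $\bar y>0$ and $L_1\ge L_0$ such that $(\mathrm P_t)$ holds, with the above $d_\pm$, whenever $t<T_0$, $y(t)>\bar y$ and $u>L_1$.

\smallskip
\emph{Step 4: bounded wealth.} Let $t<t^*$, $y(t)<2\bar y$ and $u>L$, where $L\ge L_1$ will be chosen large. Since $y'\le-\kappa/2$ far from the horizon, we have $T_0\le t+4\bar y/\kappa$. So the remaining horizon is large throughout $[t,T_0]$. On $[t,T_0)$,
\[
(y'/y)'=\frac{yy''-(y')^2}{y^2}\le-\frac{\kappa^2}{32\bar y^2}.
\]
By \eqref{conv}, for large $L$,
\begin{equation}\label{ht}
h_t\le-c\quad\text{and}\quad h_{\eta\eta}<0\qquad\text{on }[t,T_0)\times[-R-1,R+1],
\end{equation}
with $c$ independent of $L$.

For $s\in[t,t^*)$, the function $h$ is positive somewhere at a later date. Since $y'/y$ decreases and $k\le K$, this gives $-K\le y'(s)/y(s)\le0$. Hence $|\cG U|\le K$ after time $t$, by \eqref{Ueq} and \eqref{apriori}. Fact (F3) yields $|U_\eta|\le K$ there, with $K$ independent of $L$.

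Since $\beta_t\to0$, we can enlarge $L$ so that \eqref{deriv} and \eqref{ht} give $(\cG+ph)U_t\ge0$ in $\cC$ after time $t$. Then $e^{p\int_t^sh}U_t(s,\mu_s)$ is a bounded $\Q$-submartingale before $\tau^*$. Its limit is zero by Lemma \ref{fit}. Therefore $U_t(t,\cdot)\le0$ on $\cC_t$.

Also $\max h(t,\cdot)>0$, because $t<t^*$ and \eqref{ht} holds. Lemma \ref{section} thus applies at $t$, and likewise at all nearby dates $s$. Choose $d_-<x_-(t)$ and $d_+>x_+(t)$ with $[d_-,d_+]\subset\cC_t$. The zeros $x_\pm(s)$ of $h(s,\cdot)$ are continuous in $s$, and $\cC$ is open. So $(\mathrm P_s)$ holds for $s$ near $t$.

\smallskip
\emph{Step 5: Lipschitz continuity.} Fix $x_0$, $T$ and $t<t^*\wedge(T-L)$. Constants may now depend on these. By Steps 3 and 4, there are $d_\pm$ and $\ep\in(0,1)$ such that $(\mathrm P_s)$ holds and $[d_-,d_++\ep]\subset\cC_s$ for $|s-t|\le2\ep$.

For $\theta>0$ put $F=-U_\eta\pm\theta U_t$. The derivatives $U_t$ and $U_\eta$ are locally bounded. By \eqref{deriv}, on the part of $[t-2\ep,t+2\ep]\times[d_+,R+1]$ that lies in $\cC$,
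\[
F\ge-K\theta,\qquad(\cG+ph+\beta_\eta)F\le-c+K\theta .
\]
For small $\theta$, Lemma \ref{improve} gives $\theta|U_t|\le-U_\eta$ on $[t-\ep,t+\ep]\times[d_++\ep,\infty)$. On this set $U$ is therefore nonincreasing in both directions $(\pm\theta,1)$. Hence $|\eta_+(s)-\eta_+(s')|\le|s-s'|/\theta$ for $s,s'\in[t-\ep,t+\ep]$. The proof for $\eta_-$ is the same.
\end{proof}

\subsection{The neutral date}

\begin{proof}[Proof of Theorem \ref{thm3}]
Fix $T_1\in(t^*,T_0)$, with $T_1>t_e$ if there is a neutral date. In that case put $\chi_1=-\chi'(s_e)>0$. If $\zeta$ stays bounded while $|\eta|\to\infty$, then $\chi(T-t)=O(|\eta|^{-1})$. When there is a neutral date, $|\chi'|\ge c$ on $[0,T]$, and so
\begin{equation}\label{scale}
t-t_e=O(|\eta|^{-1}),\qquad\zeta_t=\chi_1|\eta|+O(1),\qquad\zeta_\eta=O(|\eta|^{-1}).
\end{equation}

\smallskip
\emph{Step 1: a comparison principle at infinity.} Let $R\ge1$. Suppose that $F\ge1$ is smooth on $[0,T_1]\times\{|\eta|\ge R\}$, that $F$ and $F_\eta$ are bounded, and that $(\cG+ph)F\le-c$ there. We claim that $U\le F$ for all sufficiently large $|\eta|$.

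Take a smooth function $j\ge0$ on $[0,\infty)$ with $j(0)=\log\sup U$ and $j=0$ on $[1,\infty)$. For $\theta\in(0,1)$ put $J(\eta)=\exp j(\theta\log(|\eta|/R))$. Then $|\eta J'|+|J''|\le K\theta J$. Since $\beta$ grows at most linearly, $(\cG+ph)(JF)\le0$ for small $\theta$.

Stop the process at $\tau^*$ or when $|\mu|$ reaches $R$, whichever comes first. Until then $e^{p\int h}U$ is a $\Q$-martingale and $e^{p\int h}JF$ is a $\Q$-supermartingale. At that time $U\le JF$. Hence $U\le JF$ on $[0,T_1]\times\{|\eta|\ge R\}$. As $J=1$ for $|\eta|\ge Re^{1/\theta}$, the claim follows.

\smallskip
\emph{Step 2: proof of (i).} Suppose that $t_n\le T_1$, $|\eta_n|\to\infty$ and $\liminf h(t_n,\eta_n)\ge0$. By \eqref{kasym}, $\zeta(t_n,\eta_n)$ is bounded. So there is a neutral date and $t_n\to t_e$. Then \eqref{kasym} gives $\Lambda\ge0$. Under the hypothesis of (i) we therefore have $h\le-c$ for $t\le T_1$ and large $|\eta|$. Step 1 with $F=1$ shows that $\cC$ is bounded.

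\smallskip
\emph{Step 3: the outer inclusion in (ii).} Let $\zeta_1=\zeta_*+\ep/4$ and
\[
f_0(z)=\tfrac13(\zeta_1-z)^2(z+2\zeta_1)\mathbf 1_{[-2\zeta_1,\zeta_1]}(z).
\]
This function is nonnegative and Lipschitz, and $f_0'(z)\le z^2-\zeta_1^2$ almost everywhere on $\R$. Mollifying it with a narrow even kernel gives a smooth $f\ge0$, supported in $[-2\zeta_*-\ep,\zeta_*+\ep]$, with $f'(z)\le z^2-\zeta_*^2-c$ on $\R$. Put
\[
F=1+\frac p{2\gamma\chi_1}\,\frac{f(\zeta)}{|\eta|}.
\]
Where $|\zeta|$ exceeds a large constant, we have $F=1$, and $h\le-1$ by \eqref{kasym}. Elsewhere \eqref{scale} and \eqref{kasym} give, as $|\eta|\to\infty$,
\[
(\cG+ph)F=\frac p{2\gamma}\big(f'(\zeta)+\zeta_*^2-\zeta^2\big)+o(1).
\]
So Step 1 applies. For large $|\eta|$ we obtain $U=1$ wherever $f(\zeta)=0$.

\smallskip
\emph{Step 4: the inner inclusion in (ii).} Let $|\eta_n|\to\infty$ and $\zeta(t_n,\eta_n)\to\zeta_0\in(-2\zeta_*,\zeta_*)$. It suffices to show that $U(t_n,\eta_n)>1$ for large $n$. Consider entry at the deterministic date
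\[
\tau_n=t_n+\frac{\zeta_*-\zeta_0}{\chi_1|\eta_n|}.
\]
By Gronwall's inequality and the linear growth of $\beta$, the variables $\xi_n=\sup_{t_n\le s\le\tau_n}|\mu_s-\eta_n|$ are bounded in $L^2(\Q)$. On $[t_n,\tau_n]$ we have $\chi(T-s)=O(|\eta_n|^{-1})$. Thus
\[
|\zeta(s,\mu_s)|=\big|\zeta_0+\chi_1|\eta_n|(s-t_n)\big|+o(1)(1+\xi_n),\qquad\frac1{1+|\mu_s|}\le\frac{1+\xi_n}{1+|\eta_n|},
\]
where $o(1)$ is bounded by a deterministic null sequence. By \eqref{kasym},
\[
|\eta_n|\,\E^\Q\int_{t_n}^{\tau_n}h(s,\mu_s)\,ds\to\frac1{2\gamma\chi_1}\int_{\zeta_0}^{\zeta_*}(\zeta_*^2-z^2)\,dz=\frac{(\zeta_*-\zeta_0)^2(\zeta_0+2\zeta_*)}{6\gamma\chi_1}>0 .
\]
Jensen's inequality and \eqref{Urep} give $U(t_n,\eta_n)>1$ for large $n$. Finally, as $t\downarrow t_e$, the positive solution $\eta$ of $\zeta(t,\eta)=\zeta_*/2$ tends to infinity. So $\cC$ is unbounded.

\smallskip
\emph{Step 5: proof of (iii).} Put $d=|\rho|\sigma b(s_e)$. As $t\uparrow t_e$, the number $\chi(T-t)$ is negative and tends to zero. For fixed $x\ne0$,
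\[
\zeta\big(t,x/|\chi(T-t)|\big)\to-|x|-d\sgn x .
\]
Consider the three points
\[
-d<-\tfrac12(d-\zeta_*)<\tfrac12(2\zeta_*-d).
\]
The corresponding limits are $0$, $(d+\zeta_*)/2$ and $-(d+2\zeta_*)/2$. The first and third lie in $(-2\zeta_*,\zeta_*)$, while the second exceeds $\zeta_*$. By (ii), for $t$ close to $t_e$, the section $\cC_t$ contains the two outer rescaled points but not the middle one.

For the last assertion, note that $s_e$, $T^*$ and $\Lambda$ do not depend on $\bar\mu$. For large $x_0$ we have $T_0=T$ and $\Lambda>0$, because $\iota(s_e)>0$. By \eqref{b}, $d$ is a positive multiple of $\bar\mu$. So $\zeta_*<d<2\zeta_*$ holds on a nonempty open interval of values of $\bar\mu$.
\end{proof}

\appendix

\section{The auxiliary ODEs}\label{appA}

Put $\gamma_3=p/\gamma$, $\gamma_1=\sigma^2(1+\gamma_3\rho^2)>0$ and $\gamma_2=-\lambda+\gamma_3\rho\sigma$. Then $\Delta=\gamma_2^2-\gamma_1\gamma_3$. Let
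\[
P(x)=2\sigma^2x^2-2\lambda x+\tfrac12\gamma_3(1+2\rho\sigma x)^2=2\gamma_1x^2+2\gamma_2x+\tfrac12\gamma_3 .
\]
Equation \eqref{phi} is equivalent to the system of \cite{KO},
\[
a'=P(a),\qquad b'=\tfrac12P'(a)b+2\lambda\bar\mu a,\qquad l'=\sigma^2a+\lambda\bar\mu b+\tfrac12\gamma_1b^2,
\]
with zero initial values. By uniqueness for the first equation, $a'$ never vanishes and has the sign of $p$. Moreover,
\begin{equation}\label{b}
b(s)=2\lambda\bar\mu\int_0^sa(v)\exp\Big(\frac12\int_v^sP'(a)\Big)dv .
\end{equation}
Hence $|b|\le K|a|$ on compact subintervals of $[0,T^*)$.

If $p<0$, then $P$ has a negative root, so $a$ is bounded and $T^*=\infty$.

Let $p>0$ and $\Delta<0$. The function $z=2\gamma_1a+\gamma_2$ solves $z'=z^2-\Delta$. Therefore
\begin{equation}\label{Tstar}
T^*=\frac1{\sqrt{-\Delta}}\Big(\frac\pi2-\arctan\frac{\gamma_2}{\sqrt{-\Delta}}\Big),\qquad a(s)\sim\frac1{2\gamma_1(T^*-s)}\quad\text{as }s\uparrow T^* .
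\end{equation}
In this case $\chi$ has exactly one zero if $\rho<0$, and none otherwise.

Let $p>0$ and $\Delta\ge0$. Then $\gamma_2<0$, since otherwise $\gamma_2^2\le(\gamma_3\rho\sigma)^2<\gamma_1\gamma_3$. So $T^*=\infty$, and $a$ increases to the smaller root
\[
a_\infty=\frac{-\gamma_2-\sqrt\Delta}{2\gamma_1}
\]
of $P$. On $(0,a_\infty]$ we have $P\ge0$ and $P'\le0$. If $1+2\rho\sigma x=0$ at such a point $x$, these inequalities would read $\sigma^2x\ge\lambda\ge2\sigma^2x$, which is impossible. Hence $\inf\chi>0$.

If in addition $\Delta>0$ and $|\rho|<1$, then $P'(a_\infty)=-2\sqrt\Delta<0$, and the right side of \eqref{Sigma} has a simple positive root $\Sigma_\infty$. So $a,b,l',\Sigma$ and their derivatives converge exponentially fast. The limits satisfy
\begin{gather*}
b_\infty=\frac{2\lambda\bar\mu a_\infty}{\sqrt\Delta},\qquad\Sigma_\infty=\sqrt{\lambda^2+2\lambda\rho\sigma+\sigma^2}-\lambda-\rho\sigma,\\
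\iota_\infty=\tfrac12\Sigma_\infty+(1-\rho^2)\sigma^2a_\infty>0 .
\end{gather*}
In this case $|b|\le Ka$ on all of $[0,\infty)$.

\section{Proof of the verification theorem}\label{appB}

By \eqref{filter}, the observations after entry generate the same filtration as $\hat W$. Let $H$ be the stochastic exponential of $-\int_t^\cdot\hat\mu\,d\hat W$. It is a martingale by (F4). Put $q=-p/\gamma$. The next lemma is a version of Brendle's transformation \cite{Br}.

\begin{lemma}\label{moment}
For $s<T^*$ we have $\E_{t,\eta}H_{t+s}^q=e^{\psi(s,\eta)}$.
\end{lemma}

\begin{proof}
We may take $t=0$. For $v\in[0,s]$, evaluate $a,b,l,\chi$ at $s-v$ and $\Sigma$ at $v$. Put $D=1-2a\Sigma$ and $\hat\sigma=\Sigma+\rho\sigma$. The equations for $a$ and $\Sigma$ give
\[
D'=\frac{\chi^2\Sigma}\gamma-\big(\Sigma+2(1-\rho^2)\sigma^2a\big)D,\qquad D(0)=D(s)=1 .
\]
Hence $D>0$. Dividing by $D$ and integrating, we get
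\begin{equation}\label{Did}
\frac1{2\gamma}\int_0^s\frac{\chi^2\Sigma}D\,dv=\int_0^s\iota(v)\,dv .
\end{equation}

Let $Y$ be normal with mean $\eta$ and variance $\Sigma$. Define
\[
\Phi(v,\eta)=\log\E e^{\phi(s-v,Y)}=\frac{a\eta^2+b\eta+b^2\Sigma/2}D+l-\frac12\log D .
\]
Let $\hat\cL$ be $\cL$ with $\sigma$ replaced by $\hat\sigma$. Gaussian integration by parts, \eqref{Sigma} and \eqref{phi} give
\[
(\partial_v+\hat\cL)e^\Phi=\E\big[(\partial_v+\cL)e^{\phi(s-v,\cdot)}(Y)\big]=-\frac p{2\gamma}\E\big[(Y+\rho\sigma\phi_\eta)^2e^\phi\big].
\]
Under the law tilted by $e^\phi$, the variable $Y+\rho\sigma\phi_\eta(s-v,Y)$ has mean $\eta+\hat\sigma\Phi_\eta$ and variance $\chi^2\Sigma/D$. Thus
\[
\Phi_v+\hat\cL\Phi+\frac{\hat\sigma^2}2\Phi_\eta^2+\frac p{2\gamma}(\eta+\hat\sigma\Phi_\eta)^2+\frac p{2\gamma}\frac{\chi^2\Sigma}D=0 .
\]
By It\^o's formula,
\[
M_v=H_v^q\exp\Big(\frac1\gamma\Phi(v,\hat\mu_v)-\frac p{2\gamma^2}\int_v^s\frac{\chi^2\Sigma}D\Big)
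\]
is a constant multiple of a stochastic exponential whose integrand is affine in $\hat\mu_v$ with bounded coefficients. By (F4) it is a martingale. Finally, $M_s=H_s^q$, and $M_0=e^{\psi(s,\eta)}$ by \eqref{Did}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{interior}]
The process $H^q$ is a submartingale for $p>0$ and a supermartingale for $p<0$. So $p\psi$ is nondecreasing in $s$. For $p>0$ and $\eta=\bar\mu$, Jensen's inequality gives
\[
\psi(s,\bar\mu)\ge q\,\E\log H_{t+s}=\frac p{2\gamma}\int_t^{t+s}\E\hat\mu_v^2\,dv\ge\frac{p\bar\mu^2s}{2\gamma}.
\]

We now use the usual reduction for linear habits \cite{DZ,SS}. For an admissible pair, $HX+\int Hc\,ds$ is a nonnegative local martingale. Hence $\E\int_t^TH_sc_s\,ds\le x_0-\kappa t$. Conversely, by martingale representation, every $c\ge0$ satisfying this inequality can be financed with nonnegative wealth. Put $\check c=c-Z\ge0$, so that $dZ=((\delta-\alpha)Z+\delta\check c)\,ds$. By Fubini's theorem and the martingale property of $H$, the budget constraint is equivalent to
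\[
\E\int_t^T\Pi_s\check c_s\,ds\le y(t),\qquad\Pi=(1+\delta m)H .
\]
If $y(t)=0$, this forces $\check c=0$. The stated values at $T_0$ follow.

Let $t<T_0$ and $\mathcal N=\E\int_t^T\Pi_s^q\,ds$. If $T-t<T^*$, then $\mathcal N=N(t,\eta)$ by Lemma \ref{moment}. The plan $\check c^*=(y/\mathcal N)\Pi^{-1/\gamma}$ exhausts the budget and has value $y^p\mathcal N^\gamma/p$. It is optimal, because concavity gives
\[
\frac{\check c^{\,p}}p\le\frac{(\check c^*)^p}p+(y/\mathcal N)^{p-1}\Pi(\check c-\check c^*).
\]
This proves \eqref{hV}.

Finally, let $T-t\ge T^*$, so that $p>0$ and $\psi\ge0$. For $\eta_1\ne\eta_2$ and $s<T^*$,
\[
\psi(s,\eta_1)+\psi(s,\eta_2)=2\psi\Big(s,\frac{\eta_1+\eta_2}2\Big)+\frac{a(s)}{2\gamma}(\eta_1-\eta_2)^2\ge\frac{a(s)}{2\gamma}(\eta_1-\eta_2)^2 .
\]
By \eqref{Tstar}, the sum $e^{\psi(s,\eta_1)}+e^{\psi(s,\eta_2)}$ is not integrable near $T^*$. So $\mathcal N=\infty$ for all $\eta$ with at most one exception. When $\mathcal N=\infty$, the plans proportional to $\Pi^{-1/\gamma}\mathbf 1_{\{\Pi\ge1/n\}}$ that exhaust the budget have values tending to infinity.
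\end{proof}

\end{document}
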